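# Exploiting Gradual Variation with Two Function Values per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

When gradients are observed, online convex optimization with smooth losses admits regret $O(\sqrt{V_T})$, where $V_T$ is the gradual variation of the losses. We extend this theorem to a learner that sees only $k+1$ function values per round in dimension $d$. Against an oblivious adversary, on any convex body and without knowing $V_T$, our algorithm has expected regret $O(\sqrt{dV_T/k})$ plus a term that is independent of $V_T$ and grows like $\sqrt{\ln T}$. For two-point feedback, this lowers the best known coefficient of $\sqrt{V_T}$ from $d^{3/2}$ to the optimal $\sqrt d$. We also prove that this coefficient forces an additive term of order $d^{3/2}$, and that it cannot be attained against an adaptive adversary.

---

The main theorem on sequential prediction in Mahdavi's thesis [1, Chapter 5], which originates in [2], bounds the regret by how much consecutive losses differ. Its algorithms observe a full gradient in every round. The chapter closes by asking how far the dependence on the dimension can be reduced when only a few function values are available.

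With two values per round, the bound known at the time was $\widetilde O(d^2\sqrt{V_T})$ [3]. Yu, Yan and Zhao [4] recently improved it to $\widetilde O(d^{3/2}\sqrt{V_T})$. To our knowledge nothing better is known, even for linear losses. The worst-case regret, however, is only $\Theta(\sqrt{dT})$ [7, 8]. This leaves the following question.

> *Does the gradual variation bound survive two-point feedback with the same factor $\sqrt d$ that is paid in the worst case?*

We show that it does. Section 1 fixes the setting, and Section 2 states the lower bounds and explains the idea. Section 3 presents the algorithm and the main theorem. The analysis is in Section 4, with deferred proofs in Section 5. Section 6 lists what remains open, and Section 7 discusses earlier work.

## 1 Setup and Motivation

Let $\mathcal W\subset\mathbb R^d$ be a compact convex set with nonempty interior and diameter at most $R$. After a translation, $0\in\mathcal W$. Norms are Euclidean, and $\|h\|_\Sigma^2=h^\top\Sigma h$. The losses $f_1,\dots,f_T$, with $T\ge3$, are fixed before the game starts.

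**Assumption 1.1.** Each $f_t$ is convex and differentiable, and for all $w,w'\in\mathcal W$,
$$\|\nabla f_t(w)\|\le G,\qquad \|\nabla f_t(w)-\nabla f_t(w')\|\le L\|w-w'\|.$$

We allow $L=0$, with the convention $1/0=\infty$. The gradual variation is
$$V_T=\sum_{t=1}^{T-1}\max_{w\in\mathcal W}\|\nabla f_{t+1}(w)-\nabla f_t(w)\|^2 .$$
With gradient feedback, the improved FTRL and online mirror prox algorithms of [1] have regret
$$O\big(R\sqrt{V_T}+LR^2+GR\big).\tag{1}$$

Now fix $1\le k\le d$ and write
$$\omega=d/k .$$
In round $t$ the learner submits $w_t^0,\dots,w_t^k\in\mathcal W$, observes the values of $f_t$ at these points, and pays their average:
$$\mathrm{Regret}_T=\sum_{t=1}^T\frac1{k+1}\sum_{i=0}^kf_t(w_t^i)-\min_{w\in\mathcal W}\sum_{t=1}^Tf_t(w).$$
The case $k=1$ is the two-point model of [3, 4], with the same assumptions on the losses and the adversary. The table compares the leading terms in that case.

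| | Linear losses | Smooth convex losses |
|---|---|---|
| Chiang, Lee and Lu [3] | $O(d^{3/2}\sqrt{V_T})$ | $\widetilde O(d^{2}\sqrt{V_T})$ |
| Yu, Yan and Zhao [4] | $O(d^{3/2}\sqrt{V_T})$ | $\widetilde O(d^{3/2}\sqrt{V_T})$ |
| **Theorem 3.1** | $O(\sqrt{dV_T})$ | $O(\sqrt{dV_T})$ |
| Lower bound | $\Omega(\sqrt{dV_T})$ | $\Omega(\sqrt{dV_T})$ |

## 2 The Price of Bandit Feedback

We first record what no algorithm can do. Both results are proved in Section 5.

**Theorem 2.1 (Lower Bounds).** Let $\mathcal W$ be the unit ball and $T\ge\max\{3,\omega^2\}$. Suppose a learner guarantees
$$\mathbb E[\mathrm{Regret}_T]\le A\sqrt{\omega V_T}+B$$
for every fixed sequence of linear losses with gradients of norm at most one. Here $A,B\ge0$ may depend on $d,k,T$.

- (a) If $A\le1/30$, then $B+1\ge\frac1{100}\sqrt{\omega T/\ln T}$.
- (b) If $1\le A\le10^{-4}\sqrt\omega$, then $B+1\ge10^{-6}\,\omega^{3/2}/A$.

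Part (a) is essentially the lower bound of [7]. It says that $\sqrt{\omega V_T}$ is the best possible leading term. Part (b) says that attaining it has an additive cost. The next result explains why the losses must be fixed in advance.

**Theorem 2.2 (Adaptive Adversaries).** Let $\mathcal W$ be the unit ball, $\omega\ge4$, and $T=N\lfloor\omega/4\rfloor$ for an integer $N\ge1$. For every learner, an adversary who sees the points submitted in earlier rounds can choose linear losses with gradients of norm at most one such that $V_T\le5N$ and $\mathbb E[\mathrm{Regret}_T]\ge\omega\sqrt N/23$.

Here is an informal account of our approach. The methods of [3, 4] predict the next gradient from the last observed value of each partial derivative. These values are about $d$ rounds old, so the total squared prediction error can be $d^2V_T$. Sampling one coordinate multiplies the variance by another $d$, which gives $\sqrt{d^3V_T}$.

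We do not predict the gradient, and we let the variance be large. Exponential weights with step size $\eta$ and covariance $\Sigma$ then pays about $\eta\omega\|g\|_\Sigma^2$ for a gradient $g$.

To recover this cost, we draw a point from the same distribution and measure whether the loss decreases toward it. If it does, we briefly move toward that point with a much larger step size $\gamma$, of order $\omega\eta$. If the gradient has not changed, the move gains about $\gamma\|g\|_\Sigma^2$, which cancels the cost. If it has changed, the shortfall is quadratic in the change.

## 3 The ProbeEW Algorithm

### 3.1 The Algorithm Description

Let $c=10^5$; constants are not optimized. The algorithm runs in epochs $j=0,1,\dots$. Epoch $j$ uses the width $\sigma=\sigma_j=2^{-j}\sigma_0$, where
$$\sigma_0=\min\Big\{\frac R{\sqrt{d\ln T}},\ \frac G{2cL}\Big\},$$
and the parameters
$$\gamma=\frac1{G\sigma},\qquad \eta=\frac{\gamma}{c\,\omega},\qquad m=\max\Big\{1,\Big\lceil\frac{c\,\omega L\sigma}G\Big\rceil\Big\},\qquad \tau=\frac{\omega G^2R^2}{\sigma^2}.\tag2$$
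These choices give
$$m\le\max\{1,\,2c\,\omega L\sigma/G\}\le\omega,\qquad\text{so}\qquad mk\le d.\tag3$$

An epoch consists of blocks of $2m$ rounds. The algorithm keeps a vector $\theta$, which defines the density
$$p_\theta(x)\propto\exp\Big(-\eta\langle\theta,x\rangle-\frac{\|x\|^2}{2\sigma^2}\Big),\qquad x\in\mathcal W.$$
Let $z$ and $\Sigma$ be its mean and covariance, and let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Sigma$. The point $z$ is interior to $\mathcal W$. To *measure* a direction $v\neq0$ in round $t$ means to compute
$$\partial_t(v)=\frac{\|v\|}{\delta}\Big(f_t\Big(z+\delta\frac v{\|v\|}\Big)-f_t(z)\Big),\qquad \delta=\min\Big\{\mathrm{dist}(z,\partial\mathcal W),\ \frac RT,\ \frac{G\sigma}{\sqrt d\,LRT}\Big\}.$$
Measuring $k$ directions uses $k+1$ feasible points. Finally, let $\phi(y)=\min\{1,\max\{0,y\}\}$.

**Algorithm 1 (ProbeEW: Exponential Weights with Probes).**

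**Input:** $\mathcal W,R,G,L,k,T$.

Start each epoch with $\theta=0$ and $Q=0$. Repeat the following block while $Q\le\tau$, and then start the next epoch.

1. If fewer than $2m$ rounds remain, submit the origin until the end and stop. Otherwise, number the next rounds $t=1,\dots,2m$ and compute $z,\Sigma,e_1,\dots,e_d$ from $p_\theta$.
2. Set $\widehat g=0$ and $\widehat D=0$. Do one of the following, each with probability $1/3$.
   - **Update.** Draw disjoint $k$-element sets $S_1,\dots,S_m\subseteq[d]$ uniformly at random. For $t\le m$, measure $e_i$, $i\in S_t$, in rounds $t$ and $m+t$. Set
   $$\widehat g=3\omega\sum_{t=1}^m\sum_{i\in S_t}\big(\partial_t(e_i)+\partial_{m+t}(e_i)\big)e_i .$$
   - **Probe.** In each round $t\le m$, draw $X_{t,1},\dots,X_{t,k}$ independently from $p_\theta$ and measure the directions $z-X_{t,i}$. In each round $t>m$, submit $k+1$ copies of
   $$w=z+\frac1{mk}\sum_{t=1}^m\sum_{i=1}^k\phi\big(\gamma\,\partial_t(z-X_{t,i})\big)(X_{t,i}-z).$$
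   - **Test.** Draw one uniform $k$-element set $S\subseteq[d]$ and measure $e_i$, $i\in S$, in all $2m$ rounds. Set
   $$\widehat D=3\omega\sum_{t=1}^{2m}\sum_{i\in S}\big(\partial_t(e_i)-\partial_1(e_i)\big)^2 .$$
3. Set $\theta\leftarrow\theta+\widehat g$ and $Q\leftarrow Q+\widehat D$.

The point $w$ is a convex combination of $z$ and the $X_{t,i}$, so it lies in $\mathcal W$.

### 3.2 Main Result on Regret

**Theorem 3.1 (Regret Bound).** There is a universal constant $C$ such that, under Assumption 1.1, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Regret}_T]\le C\Big(R\sqrt{\omega V_T}+\omega^{5/4}L^{1/2}R^{3/2}V_T^{1/4}+\omega LR^2+\omega GR\sqrt{d\ln T}\Big).\tag4$$
The bound also holds with the first two terms replaced by $GR\sqrt{\omega T}$.

The second term in (4) is the geometric mean of $R\sqrt{\omega V_T}$ and $\omega^2LR^2$. This gives the analogue of (1).

**Corollary 3.2.** For every $1\le k\le d$,
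$$\mathbb E[\mathrm{Regret}_T]=O\Big(R\sqrt{\tfrac dk\,V_T}+\big(\tfrac dk\big)^2LR^2+\tfrac dk\,GR\sqrt{d\ln T}\Big).$$
In particular, two function values per round give
$$\mathbb E[\mathrm{Regret}_T]=O\big(R\sqrt{dV_T}+d^2LR^2+d^{3/2}GR\sqrt{\ln T}\big).$$

**Remark 3.3.** By Theorem 2.1(a), the leading term is optimal up to a universal constant for every $k$. For $k=1$ and linear losses, Theorem 2.1(b) shows that the additive term is optimal up to $\sqrt{\ln T}$ among bounds with this leading term.

**Remark 3.4.** Take $k=1$ and treat $G,L,R$ as constants. Since $d^{5/4}V_T^{1/4}\le d^{3/2}\sqrt{V_T}+d$, Theorem 3.1 implies the bound $O\big(\min\{d^{3/2}\sqrt{V_T},\sqrt{dT}\}+d^{3/2}\sqrt{\ln T}\big)$. Thus, up to logarithmic factors, it is also no worse than the convex guarantee of [4] when $V_T$ or $T$ is small.

## 4 Analysis of Regret

Fix a block $b$, and let $\mathbb E_b$ denote expectation given everything before it. For the rounds $t=1,\dots,2m$ of the block, define
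$$g_t=\sum_{i=1}^d\partial_t(e_i)e_i,\qquad D=\sum_{t=1}^{2m}\|g_t-g_1\|^2 .$$
The learner does not see all of $g_t$. Because the losses are fixed in advance, however, $g_1,\dots,g_{2m}$ are determined before the block starts. Each index belongs to a given sampled set with probability $1/\omega$, so
$$\mathbb E_b[\widehat g]=\sum_{t=1}^{2m}g_t,\qquad \mathbb E_b[\widehat D]=D.\tag5$$

Put $\varepsilon=G\sigma/(RT)\le G/T$. Smoothness gives $|\partial_t(v)-\langle\nabla f_t(z),v\rangle|\le L\delta\|v\|/2\le\varepsilon\|v\|/(2\sqrt d)$. Hence
$$\|g_t-\nabla f_t(z)\|\le\varepsilon/2,\qquad |\partial_t(v)-\langle g_t,v\rangle|\le\varepsilon\|v\|,\qquad\|g_t\|\le2G.\tag6$$

The cost of an update is expressed through
$$\psi(h)=\ln\mathbb E_{X\sim p_\theta}\,e^{\langle h,z-X\rangle}.$$
The effect of a probe is expressed through
$$\Delta=\frac1{mk}\sum_{t=1}^m\sum_{i=1}^k\phi\big(\gamma\langle g_t,z-X_{t,i}\rangle\big)(X_{t,i}-z),\qquad K=\sum_{t=m+1}^{2m}\Big(\langle g_t,\Delta\rangle+\frac L2\|\Delta\|^2\Big).$$
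We set $K=0$ in update and test blocks. A subscript $b$ identifies the block when needed.

Let $w_*$ minimize $\sum_tf_t$ over $\mathcal W$. The first lemma is the usual bound for exponential weights.

**Lemma 4.1.** Fix an epoch, and let $u=(1-\frac1T)w_*+\frac1T\mathbb E_{X\sim p_0}[X]$, where $p_0$ is the epoch's density at $\theta=0$. Summing over the blocks of the epoch,
$$\sum_b\langle\widehat g_b,z_b-u\rangle\le\frac{3R^2}{2\eta\sigma^2}+\frac1\eta\sum_b\psi_b(\eta\widehat g_b).$$

The key step is that the probes pay for the last sum, up to the variation inside each block.

**Theorem 4.2.** In every block,
$$\mathbb E_b\Big[\frac1\eta\psi(\eta\widehat g)+K\Big]\le\frac\sigma G\,D .$$

We first deduce the main theorem from these two statements.

*Proof of Theorem 3.1.* **Step 1: linearization.** In a round in which directions are measured, the learner pays at most $f_t(z)+GR/T$.

Consider instead the second half of a probe block. The point $z+\Delta$ lies in $\mathcal W$. Since $\phi$ is 1-Lipschitz, (6) gives $\|w-z-\Delta\|\le\gamma\varepsilon R^2=R/T$. By smoothness and (6),
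$$f_t(w)\le f_t(z)+\langle g_t,\Delta\rangle+\frac L2\|\Delta\|^2+\frac{3GR}{2T}.$$
In every round, convexity, (6) and $\|u-w_*\|\le R/T$ give
$$f_t(z)-f_t(w_*)\le\langle g_t,z-u\rangle+\frac{3GR}{2T}.$$
The leftover rounds at the end cost at most $2\omega GR$, by (3).

There are at most $T/2$ blocks. Whether a block takes place, its parameters, and its comparator $u_b$ are all determined before it starts. We may therefore apply (5) term by term:
$$\mathbb E[\mathrm{Regret}_T]\le5\omega GR+\mathbb E\sum_b\big(\langle\widehat g_b,z_b-u_b\rangle+K_b\big).$$

**Step 2: the cost of an epoch.** Let $J$ be the last epoch started, and put $U_j=\omega GR^2/\sigma_j=2^jU_0$. In epoch $j$ we have $3R^2/(2\eta\sigma^2)=\frac32cU_j$ and $\sigma\tau/G=U_j$. Lemma 4.1, Theorem 4.2 and (5) yield
$$\mathbb E[\mathrm{Regret}_T]\le5\omega GR+\mathbb E\sum_{j=0}^J\Big(\frac32cU_j+\frac{\sigma_j}G\sum_{b\in\text{epoch }j}\widehat D_b\Big).$$
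By (6), every block has $\widehat D\le96\,\omega mG^2\le96\tau$, because $m\le d\le R^2/\sigma^2$. So the sum of $\widehat D$ over an epoch is at most $97\tau$. As $\sum_{j\le J}U_j\le2U_J$, we obtain
$$\mathbb E[\mathrm{Regret}_T]\le5\omega GR+4c\,\mathbb E[U_J].\tag7$$

**Step 3: the last epoch.** By Cauchy–Schwarz and (6), in each block
$$D\le2m^2\sum_{t=1}^{2m-1}\|g_{t+1}-g_t\|^2\le4m^2\sum_{t=1}^{2m-1}\big(\|\nabla f_{t+1}(z)-\nabla f_t(z)\|^2+\varepsilon^2\big).$$
Thus $Z=\sum_b\widehat D_b/m_b^2$, summed over all blocks, satisfies $\mathbb E[Z]\le4V_T+4G^2$.

Suppose $J\ge1$, and let $U,m,\tau$ be the values in epoch $J-1$. That epoch ended, so
$$\frac{U^2}{\omega R^2}=\tau<\sum_{b\in\text{epoch }J-1}\widehat D_b\le m^2Z.\tag8$$
By (3), $m\le\max\{1,2c\,\omega^2LR^2/U\}$. Hence either $U\le R\sqrt{\omega Z}$ or $U^2\le2c\,\omega^2LR^3\sqrt{\omega Z}$. In all cases, including $J=0$,
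$$U_J\le U_0+2R\sqrt{\omega Z}+2\big(2c\,\omega^{5/2}LR^3\sqrt Z\big)^{1/2}.$$
Here $U_0=\max\{\omega GR\sqrt{d\ln T},\,2c\,\omega LR^2\}$. Take expectations, using Jensen's inequality and $\mathbb E\sqrt Z\le2\sqrt{V_T}+2G$. Up to constants, the summand $2G$ contributes
$$\sqrt\omega\,GR+(\omega LR^2\cdot\omega^{3/2}GR)^{1/2}\le\omega LR^2+2\omega\sqrt d\,GR .$$
Substituting into (7) proves (4).

For the last claim, (5) and (6) give $\mathbb E\sum_b\widehat D_b\le16G^2T$. The strict inequality in (8) then gives $\mathbb E[U_J]\le U_0+8GR\sqrt{\omega T}$. ∎

It remains to establish Theorem 4.2. The next two lemmas bound the cost of an update and the gain from a probe in terms of the same quantity, $m\|g_1\|_\Sigma^2$.

**Lemma 4.3.** $\displaystyle\ \mathbb E_b\Big[\frac1\eta\psi(\eta\widehat g)\Big]\le\frac\gamma c\big(96\,m\|g_1\|_\Sigma^2+6\sigma^2D\big).$

**Lemma 4.4.** $\displaystyle\ \mathbb E_b[K]\le-\frac{\gamma}{768}\,m\|g_1\|_\Sigma^2+\frac34\gamma\sigma^2D.$

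*Proof of Theorem 4.2.* Add the two bounds, and use $96/c\le1/768$, $6/c\le1/4$ and $\gamma\sigma^2=\sigma/G$. ∎

## 5 Proofs of Regret Bounds

We use four properties of $p_\theta$, collected in Lemma A.1 of the appendix.

### 5.1 Proof of Lemma 4.1

Let $\Phi(\theta)=\ln\mathbb E_{X\sim p_0}e^{-\eta\langle\theta,X\rangle}$. Then $\Phi(0)=0$ and
$$\Phi(\theta_b+\widehat g_b)-\Phi(\theta_b)=-\eta\langle\widehat g_b,z_b\rangle+\psi_b(\eta\widehat g_b).\tag9$$
For $X\sim p_0$, the point $X'=(1-\frac1T)w_*+\frac1TX$ lies in $\mathcal W$ and has mean $u$. Its density $q$ satisfies $q(X')=T^dp_0(X)$, so
$$\ln\frac{q(X')}{p_0(X')}\le d\ln T+\frac{R^2}{2\sigma^2}\le\frac{3R^2}{2\sigma^2}.$$
By Jensen's inequality, for every $\theta$,
$$\Phi(\theta)\ge\ln\mathbb E\Big[\frac{p_0(X')}{q(X')}e^{-\eta\langle\theta,X'\rangle}\Big]\ge-\eta\langle\theta,u\rangle-\frac{3R^2}{2\sigma^2}.$$
Sum (9) over the epoch and apply this bound at $\theta=\sum_b\widehat g_b$. ∎

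### 5.2 Proof of Lemma 4.3

Since $\psi(0)=0$, only update blocks contribute. Condition on this type. Let $P_t$ be the orthogonal projection onto the span of $\{e_i:i\in S_t\}$, and let $P=\sum_{t\le m}P_t$. Write $\widehat g=g'+g''$, where
$$g'=6\omega Pg_1,\qquad g''=3\omega\sum_{t=1}^mP_t(g_t+g_{m+t}-2g_1).$$
By Lemma A.1(a) and (6), $\|2\eta g'\|_\Sigma\le24\eta\omega\sigma G=24/c\le1/2$. Convexity of $\psi$ and Lemma A.1(a, b) give
$$\psi(\eta\widehat g)\le\tfrac12\psi(2\eta g')+\tfrac12\psi(2\eta g'')\le8\eta^2\|g'\|_\Sigma^2+\eta^2\sigma^2\|g''\|^2 .$$
The $e_i$ diagonalize $\Sigma$, and each is retained by $P$ with probability $m/\omega$. Therefore $\mathbb E\|g'\|_\Sigma^2=36\,\omega m\|g_1\|_\Sigma^2$. The ranges of the $P_t$ are orthogonal, so
$$\mathbb E\|g''\|^2=9\omega\sum_{t=1}^m\|g_t+g_{m+t}-2g_1\|^2\le18\,\omega D.$$
Multiply by the probability $1/3$, divide by $\eta$, and use $\eta\omega=\gamma/c$. ∎

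### 5.3 Proof of Lemma 4.4

Condition on a probe block. For $t\le m$ and $X\sim p_\theta$, put
$$Y_t=\gamma\langle g_t,z-X\rangle,\qquad a_t=\big(\mathbb E\,\phi(Y_t)^2\big)^{1/2},\qquad\mu_t=\mathbb E\big[\phi(Y_t)(X-z)\big].$$
Then $\mathbb E\Delta=\frac1m\sum_{t\le m}\mu_t$, and
$$\langle g_t,\mu_t\rangle\le-\frac{a_t^2}\gamma,\qquad\|\mu_t\|\le\sigma a_t,\qquad a_t^2\ge\frac{\gamma^2\|g_t\|_\Sigma^2}{64}.\tag{10}$$
The first inequality follows from $y\phi(y)\ge\phi(y)^2$. The second is Cauchy–Schwarz in each unit direction, together with $\Sigma\preceq\sigma^2I$. The third is Lemma A.1(c), which applies because $\gamma\|g_t\|_\Sigma\le2$.

*The linear part of $K$.* Let $\bar g=\frac1m\sum_{t>m}g_t$. By convexity of the squared norm,
$$\sum_{t\le m}\|\bar g-g_t\|^2\le2m\|\bar g-g_1\|^2+2\sum_{t\le m}\|g_t-g_1\|^2\le2D.$$
Using (10) and then $xy\le x^2/(4\gamma)+\gamma y^2$,
$$\sum_{t>m}\langle g_t,\mathbb E\Delta\rangle=\sum_{t\le m}\langle\bar g,\mu_t\rangle\le\sum_{t\le m}\Big(-\frac{a_t^2}\gamma+\sigma a_t\|\bar g-g_t\|\Big)\le-\frac3{4\gamma}\sum_{t\le m}a_t^2+2\gamma\sigma^2D.\tag{11}$$

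*The quadratic part of $K$.* The $mk$ summands of $\Delta$ are independent, and $\phi(y)^2\le y^2$. By Lemma A.1(d), (10) and $m\le\omega$,
$$\mathbb E\|\Delta\|^2\le\|\mathbb E\Delta\|^2+\frac1{m^2k}\sum_{t\le m}\mathbb E\big[Y_t^2\|X-z\|^2\big]\le\Big(\frac{\sigma^2}m+\frac{66\cdot64\,\omega\sigma^2}{m^2}\Big)\sum_{t\le m}a_t^2\le\frac{4225\,\omega\sigma^2}{m^2}\sum_{t\le m}a_t^2 .$$
Since $m\ge c\,\omega L\sigma/G$, it follows that
$$\frac{mL}2\,\mathbb E\|\Delta\|^2\le\frac{4225}{2c}\,G\sigma\sum_{t\le m}a_t^2\le\frac1{4\gamma}\sum_{t\le m}a_t^2.\tag{12}$$

Add (11) and (12). Then apply (10) and $\|g_t\|_\Sigma^2\ge\frac12\|g_1\|_\Sigma^2-\sigma^2\|g_t-g_1\|^2$ to get
$$\mathbb E[K]\le-\frac\gamma{128}\sum_{t\le m}\|g_t\|_\Sigma^2+2\gamma\sigma^2D\le-\frac{\gamma}{256}\,m\|g_1\|_\Sigma^2+\frac94\gamma\sigma^2D.$$
A probe block has probability $1/3$, which gives the lemma. ∎

### 5.4 Proof of Theorem 2.1

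Let $\ell$ divide $n$, where $\max\{3,\omega\}\le n\le T$. Let $0<\rho\le1/4$ satisfy $24\rho^2\ln n\le d$. We will show that
$$B+1\ge\rho\sqrt{\omega n}\,\Big(\frac1{10}-\frac{\sqrt{2(\ell-1)n}}{\omega}-A\sqrt{\frac2\ell}\Big).\tag{13}$$

*The losses.* Split the first $n$ rounds into groups of $\ell$ consecutive rounds. Draw $s$ uniformly from $\{\pm1\}^d$, and set $u=s/\sqrt d$ and $\alpha=\frac\rho4\sqrt{\omega/n}$. For each group $b$, independently draw $\zeta_b\sim N(0,\rho^2I/d)$. Use $f_t(w)=\langle g_t,w\rangle$, with $g_t=\zeta_b-\alpha u$ in group $b$ and $g_t=0$ for $t>n$. Then $\mathbb E[V_T]\le2\rho^2n/\ell$.

Extend the learner arbitrarily to observations on which it is undefined, and fix its internal randomness for now. Let $\bar w_t$ be the average of its points in round $t$.

Within each group, apply Gram–Schmidt to the submitted points in order. The observations are equivalent to the numbers $\langle g_t,v\rangle$ for the resulting unit vectors $v$, of which at most $2k$ are new in each round. Given $s$ and the earlier numbers, each new number has law $N(-\alpha\langle u,v\rangle,\rho^2/d)$, and the component of $\zeta_b$ orthogonal to the earlier vectors is centered. Before round $t$, at most $2k(\ell-1)$ vectors of its group have been used. Hence
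$$\mathbb E\langle\zeta_b,\bar w_t\rangle\ge-\rho\sqrt{2(\ell-1)/\omega}.\tag{14}$$

*Information about $u$.* Let $\mathbb P_s$ be the law of the observations given $s$, and let $s^{(i)}$ be $s$ with coordinate $i$ flipped. The chain rule for relative entropy gives
$$\sum_{i=1}^d\mathrm{KL}(\mathbb P_s\,\|\,\mathbb P_{s^{(i)}})=\mathbb E_s\sum_v\sum_{i=1}^d\frac{2\alpha^2v_i^2}{\rho^2}\le\frac{4kn\alpha^2}{\rho^2}=\frac d4 .$$
Let $\hat s$ be the posterior mean of $s$ given all observations. Then $\mathbb E|\hat s_i|$ is the total variation distance between the laws of the observations given $s_i=1$ and given $s_i=-1$. By convexity, it is at most the average over $s$ of $\mathrm{TV}(\mathbb P_s,\mathbb P_{s^{(i)}})$. The Pinsker and Jensen inequalities give $\frac1d\sum_i\mathbb E|\hat s_i|\le8^{-1/2}$. As $|\hat s_i|\le1$,
$$\mathbb E\langle u,\bar w_t\rangle\le\mathbb E\|\hat s\|/\sqrt d\le8^{-1/4}<0.6 .$$
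Compare the learner with the point $u$, use (14), and average over the learner's randomness:
$$\mathbb E[\mathrm{Regret}_T]\ge0.4\,\alpha n-\rho n\sqrt{2(\ell-1)/\omega}.\tag{15}$$

*Large gradients.* If some $\|g_t\|>1$, then some $\|\zeta_b\|>\rho+1/2$. By Gaussian concentration, this has probability at most $ne^{-d/(8\rho^2)}\le n^{-2}$. Also $|\mathrm{Regret}_T|\le2\sum_t\|g_t\|$, whose $L^2$ norm is at most $2\sqrt2\rho n\le n$. By Cauchy–Schwarz, this event contributes at most $1$ to the expected regret. On its complement the assumed guarantee applies, so
$$\mathbb E[\mathrm{Regret}_T]\le A\rho\sqrt{2\omega n/\ell}+B+1.$$
Together with (15), this proves (13).

*Choice of parameters.* Part (a) follows from (13) with $\ell=1$, $n=T$ and $\rho=(24\ln T)^{-1/2}$.

For (b), take $\rho=1/4$ and $\ell=\lceil1800A^2\rceil$. Let $n$ be the largest multiple of $\ell$ not exceeding $n_0=(\omega/(1800A))^2$. The hypothesis gives $\ell\le\omega$, $n_0\ge30\omega$ and $d\ge10^8$. Hence $\omega\le n_0/2\le n\le\omega^2\le T$ and $24\rho^2\ln n\le d$. Both subtracted terms in (13) are at most $1/30$. Therefore $B+1\ge\sqrt{\omega n}/120\ge10^{-6}\omega^{3/2}/A$. ∎

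### 5.5 Proof of Theorem 2.2

Split the rounds into $N$ groups of length $\ell=\lfloor\omega/4\rfloor\ge\omega/8$. For each group, draw $\zeta_b$ independently and uniformly from the unit sphere. Let the loss gradient $g_t$ be the component of $\zeta_b$ orthogonal to all points submitted in earlier rounds of the group.

Within a group, the increments of $g_t$ are orthogonal components of $\zeta_b$, so they contribute at most $1$ to $V_T$. Each change of group contributes at most $4$. Thus $V_T\le5N$.

Fix the learner's randomness. Each round reveals exactly the component of $\zeta_b$ that is removed afterward. By rotation invariance, $g_t$ is symmetric given the earlier observations, so the learner's expected loss is zero. The expected regret is therefore $\mathbb E\|\sum_tg_t\|$.

Let $h_b$ be the component of $\zeta_b$ orthogonal to all points submitted in its group. At most $2k\ell\le d/2$ orthonormal coordinates of $\zeta_b$ are revealed. By rotation invariance they are distributed as the initial coordinates of a uniform unit vector, so $\mathbb E\|h_b\|^2\ge1/2$.

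Given all observations, the $h_b$ are independent and symmetric with known norms, and $\sum_tg_t-\ell\sum_bh_b$ is known. We use symmetry, the Khintchine–Kahane inequality, and $\sum_b\|h_b\|^2\le N$, in that order:
$$\mathbb E\Big\|\sum_tg_t\Big\|\ge\ell\,\mathbb E\Big\|\sum_bh_b\Big\|\ge\frac\ell{\sqrt2}\,\mathbb E\Big(\sum_b\|h_b\|^2\Big)^{1/2}\ge\frac{\ell}{\sqrt{2N}}\,\mathbb E\sum_b\|h_b\|^2\ge\frac{\omega\sqrt N}{23}.\qquad∎$$

## 6 Summary

With $k+1$ function values per round, the optimal leading term of the gradual variation bound is $\sqrt{dV_T/k}$. For $k=1$ and an oblivious adversary, this answers the question raised in [1] and gains a factor of $d$ over [4].

Several points remain open.

- We do not know whether the $V_T^{1/4}$ term or the factor $\sqrt{\ln T}$ in (4) is necessary.
- For general $k$, the last term of (4) exceeds the lower bound of Theorem 2.1(b) by a factor of order $\sqrt{k\ln T}$. In particular, at $k=d$ it is larger than the additive term in (1).
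- Algorithm 1 uses exact samples and moments of a Gaussian restricted to $\mathcal W$. We have not analyzed an approximate implementation.
- We have no upper bound matching Theorem 2.2.

## 7 Bibliographic Notes

**Gradual variation with function values.** Multi-point feedback was introduced in [6], and the optimal worst-case two-point rate is due to [7, 8]. The thesis [1] also treats $d+1$ points against an adaptive adversary. That bound measures variation in function values and carries a factor $\sqrt T$. The closest results to ours are [3, 4], which also cover strongly convex losses. Wang, Barik and Tan [5] prove regret $O(\sqrt{d\,\mathbb E S_T})$, where $S_T$ is the squared error of a gradient predictor available to the learner. This does not yield $\sqrt{dV_T}$, because the learner does not know the previous gradient.

**Sources of the technique.** Bubeck, Li, Luo and Wei [9] cancel estimation variance in multi-armed bandits by biasing play toward a recently successful arm. They also separate oblivious from adaptive adversaries for path-length bounds. Zhang [10] showed that their algorithm attains a squared path-length bound, and tuned a variant by restarts driven by an estimate of the variation. Our probe and test blocks play the corresponding roles.

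That a query made before acting can remove the $\sqrt T$ term was shown in [11, 12]. Exploring with a larger step than the one used for updating appears in [13]. Continuous exponential weights, Gaussian priors, and their analysis through log-concavity are standard [14, 15, 16].

The contribution here is the one-sided probe, whose gain matches the variance cost on every convex body and absorbs the curvature of the losses (Lemma 4.4). The proof of Theorem 2.1 adds correlation in time to the Assouad argument of [7].

## Appendix: Log-Concave Distributions

We use the following published facts.

1. A density proportional to $e^{-\|x\|^2/(2\sigma^2)}$ times a log-concave function has covariance at most $\sigma^2I$ [17].
2. Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean zero and variance $s^2>0$ has density at most $1/s$. It satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>rs)\le e^{1-r}$ for all $r\ge0$ [18, Section 5].
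3. (Khintchine–Kahane.) For Euclidean vectors $h_b$ and independent uniform signs $\xi_b$, we have $\mathbb E\|\sum_b\xi_bh_b\|\ge(\frac12\sum_b\|h_b\|^2)^{1/2}$ [19].

**Lemma A.1.** Let $X\sim p_\theta$, $Y=\langle h,z-X\rangle$ and $s=\|h\|_\Sigma$.

- (a) $\Sigma\preceq\sigma^2I$ and $\psi(h)\le\sigma^2\|h\|^2/2$.
- (b) If $s\le1/2$, then $\psi(h)\le4s^2$.
- (c) If $s\le2$, then $\mathbb E\,\phi(Y)^2\ge s^2/64$.
- (d) $\mathbb E\big[Y^2\|X-z\|^2\big]\le66\,d\sigma^2s^2$.

*Proof.* (a) The Hessian of $\psi$ at any point is the covariance of a density covered by Fact 1. At the origin it equals $\Sigma$. Since $\psi(0)=0$ and $\nabla\psi(0)=0$, Taylor's formula gives the claim.

The remaining parts are trivial for $h=0$, so assume $s>0$.

(b) Integrating the tail bound in Fact 2 gives $\mathbb E|Y|^n\le e\,n!\,s^n$. Hence
$$\mathbb Ee^Y\le1+s^2/2+e\sum_{n\ge3}s^n\le1+4s^2.$$

(c) Fact 2 gives $\Pr(Y>y)\ge1/e-y/s$ for $y\ge0$. Since $s/e\le1$,
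$$\mathbb E\,\phi(Y)^2=\int_0^12y\Pr(Y>y)\,dy\ge\int_0^{s/e}2y\Big(\frac1e-\frac ys\Big)dy=\frac{s^2}{3e^3}\ge\frac{s^2}{64}.$$

(d) The moment bound from (b) holds for every $h$. With $n=4$ and Cauchy–Schwarz, it gives $\mathbb E[Y^2\langle e_i,X-z\rangle^2]\le24e\,s^2\|e_i\|_\Sigma^2\le66\,s^2\sigma^2$. Sum over $i$. ∎
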